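# A short proof of asymptotic normality for a studentized change-point statistic in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zou, Wang and Yin (2019) test for mean changes among $n$ observations of dimension $p$ by summing squared studentized CUSUM statistics over all coordinates and all times. We give a short proof of their theorem on the null mean, variance and asymptotic normality of this statistic. As in their work, the errors are linear transforms of i.i.d. vectors with independent sub-Gaussian components, and the correlation matrix satisfies $\mathrm{tr}(\mathbf R^4)=o\{\mathrm{tr}^2(\mathbf R^2)\}$. Their restriction $p=o(n^{3-\nu})$ is relaxed to $p=o(n^3)$. The proof rests on one moment bound for a single studentized contrast, obtained from the chain rule. The same bound gives a short proof of the consistency of their Schwarz-type estimator. For that result we assume $p=O(n^2)$, a bounded number of changes of bounded standardized size, and a penalty between the noise level and the signal level.

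*Keywords:* Appell polynomials; asymptotic normality; change-point; large $p$, small $n$; quadratic form; Schwarz's information criterion.

Mathematics Subject Classification 2010: 62H15, 62H12, 60F05

## 1. Introduction

When many series are monitored together, a small change in each may become visible only after the evidence is pooled. Series measured in different units must first be divided by estimates of their scales. Each estimate is accurate, but the errors accumulate with the dimension, and controlling them is the main theoretical difficulty.

We work with $p$-dimensional observations
$$
\mathbf X_i=\boldsymbol\mu_k+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i,\qquad \tau^*_{k-1}\le i<\tau_k^*,\quad k=1,\dots,K+1, \tag{1}
$$
where $1=\tau_0^*<\dots<\tau_{K+1}^*=n+1$ and successive means differ. The errors are centered with identity covariance. The two problems are to test $H_0:K=0$ and to estimate $K$ and the $\tau_k^*$. All limits are taken as $n,p\to\infty$.

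Bai [3] and Horváth and Hušková [8] pooled the coordinates through the Euclidean norm, and Jirak [9] through the maximum. Wang *et al.* [18] summed over time as well as over coordinates, added a power-enhancement term in the manner of Fan *et al.* [6], and obtained a normal null limit. Wang and Feng [16] quote that theorem as the basis of an adaptive test. More recent papers [11, 17] study maxima of quadratic statistics for temporally dependent data, under different assumptions.

The only proof of the theorem that we know of is the original one. It splits the studentization error into six parts and treats their covariances by a case analysis of indices. It then verifies a martingale central limit theorem through eightfold index sums. Its auxiliary lemmas are proved in a supplement.

This note makes two contributions. First, we prove the theorem without either calculation. We treat one contrast at a time, so that the CUSUM weights play no part in the studentization error. We bound that error through expected derivatives, where the dependence between coordinates enters by a single use of the chain rule. What remains is a quadratic form, whose normality takes a few lines. Second, we deduce the estimation theorem of [18] from the same bound, with one inequality covering underfitting, overfitting and localization.

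The procedures, the limiting constants and the idea of expanding $1/\widehat\sigma_j^2$ to second order are due to [18]. Our two lemmas are also known, and we include their short proofs. Lemma A.1 is a weak form of an inequality of Adamczak and Wolff [1, Theorem 1.4], proved here with Appell polynomials (see [2]). Lemma A.2 is a case of de Jong's theorem [5], proved by the method of Stein [13] and Tikhomirov [14]. No result of [18] is used.

Section 2 treats the test and Sec. 3 the estimator. Section 4 contains closing comments, and all proofs are in Appendix A.

## 2. Test of Multiple Change-Points

### 2.1. *Test statistic*

Write $X_{ji}$ for the $j$th component of $\mathbf X_i$. Let $\bar X_{j\tau-}$ and $\bar X_{j\tau+}$ be its averages over $i\le\tau$ and $i>\tau$. Set
$$
\widehat\sigma_j^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}(X_{j,i+1}-X_{ji})^2,\qquad
L_{j\tau}=\frac{\tau(n-\tau)}{n\widehat\sigma_j^2}(\bar X_{j\tau-}-\bar X_{j\tau+})^2 ,
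$$
with the convention $0/0=0$. The statistics of [18] are
$$
S_{n,p}=\sum_{\tau=1}^{n-1}\sum_{j=1}^pL_{j\tau},\qquad
T_{n,p}=S_{n,p}+c_{n,p}\,I\Big(\max_{j\le p}\ \max_{\lceil a_0n\rceil\le\tau\le\lceil b_0n\rceil}L_{j\tau}>h_{n,p}\Big),
$$
where $0<a_0<b_0<1$ are fixed and $c_{n,p},h_{n,p}$ are tuning sequences.

Let $\mathbf D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be the diagonal of $\boldsymbol\Sigma$, with all $\sigma_j>0$, and put
$$
\boldsymbol\Gamma=\mathbf D^{-1/2}\boldsymbol\Sigma^{1/2},\qquad \mathbf R=\boldsymbol\Gamma\boldsymbol\Gamma^\top,\qquad \widetilde{\mathbf R}=\boldsymbol\Gamma^\top\boldsymbol\Gamma,\qquad r=\{\mathrm{tr}(\mathbf R^2)\}^{1/2}.
$$
The correlation matrix $\mathbf R$ has the same eigenvalues as $\widetilde{\mathbf R}$, and $r\ge\sqrt p$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or higher-order array, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random array $Y$, $\|Y\|_q=(E|Y|^q)^{1/q}$.

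### 2.2. *Null distribution*

We use the following conditions.

- **(C1)** The vectors $\boldsymbol\varepsilon_i$ are i.i.d. copies of a vector $\boldsymbol\varepsilon$ with independent components. For a constant $\zeta$, $\|\varepsilon_{ji}\|_l\le\zeta\sqrt l$ for all $j$ and all $l\ge1$.
- **(C2)** $\mathrm{tr}(\mathbf R^4)=o\{\mathrm{tr}^2(\mathbf R^2)\}$.
- **(C3)** $p=o(n^3)$.

**Remark 1.** Conditions (C1) and (C2) are (C4) and (C2) of [18], where the i.i.d. assumption over time is implicit. Condition (C3) is weaker than the requirement there that $p=o(n^{3-\nu})$ for some $\nu>0$. The following statement therefore contains [18, Theorem 1].

**Theorem 1.** *Assume $H_0$ and* (C1)–(C3).

(i) *We have $E(S_{n,p})=(n+2)p+o\{\sqrt{\mathrm{var}(S_{n,p})}\}$ and*
$$
\mathrm{var}(S_{n,p})=\Big[\frac{2\pi^2-18}{3}n^2\,\mathrm{tr}(\mathbf R^2)+\frac{15-\pi^2}{3}\,n\,\{E(\boldsymbol\varepsilon^\top\widetilde{\mathbf R}\boldsymbol\varepsilon)^2-p^2\}\Big]\{1+o(1)\}.
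$$

(ii) $\{S_{n,p}-E(S_{n,p})\}/\sqrt{\mathrm{var}(S_{n,p})}\xrightarrow{\mathcal L}N(0,1)$.

(iii) *If $h_{n,p}/\log(np)\to\infty$, then $\{T_{n,p}-E(S_{n,p})\}/\sqrt{\mathrm{var}(S_{n,p})}\xrightarrow{\mathcal L}N(0,1)$.*

The key step concerns the noise alone. Let $z_j\in\mathbb R^n$ be the standardized noise of the $j$th series, with entries $z_{ji}=(\boldsymbol\Gamma\boldsymbol\varepsilon_i)_j$, and let
$$
V(z)=\frac1{2(n-1)}\sum_{i=1}^{n-1}(z_{i+1}-z_i)^2 .
$$
By a *contrast* we mean a unit vector $u\in\mathbb R^n$ whose entries sum to zero. Define its studentization error and its roughness by
$$
G(u)=\sum_{j=1}^p\Big\{\frac{(u^\top z_j)^2}{V(z_j)}-(u^\top z_j)^2\Big\},\qquad
\omega(u)=u_1^2+u_n^2+\sum_{i=1}^{n-1}(u_{i+1}-u_i)^2\le5 .
$$

**Proposition 1.** *Assume* (C1) *and fix $q\ge2$. There is a constant $C$, depending only on $q$ and $\zeta$, such that for all $n\ge 2$, all $p$ and every contrast $u$,*
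$$
|EG(u)-3p/n|\le Cp\{\omega(u)n^{-1}+n^{-3/2}\}, \tag{2}
$$
$$
\|G(u)-EG(u)\|_q\le C(rn^{-1/2}+pn^{-3/2}). \tag{3}
$$

Thus studentization adds about $3p/n$ to each smooth contrast. Under $H_0$, $S_{n,p}$ is built from $n-1$ contrasts, which explains the centering $(n-1)p+3p$.

## 3. Estimation of Multiple Change-Points

For a candidate set $\mathcal T=\{\tau_1<\dots<\tau_L\}\subset\{2,\dots,n\}$, put $\tau_0=1$ and $\tau_{L+1}=n+1$. Let $\bar{\mathbf X}_l$ be the sample mean over $[\tau_l,\tau_{l+1})$, and let $\widehat{\mathbf D}=\mathrm{diag}(\widehat\sigma_1^2,\dots,\widehat\sigma_p^2)$. The cost of $\mathcal T$ is
$$
\mathcal C(\mathcal T)=\sum_{l=0}^{L}\ \sum_{\tau_l\le i<\tau_{l+1}}\big|\widehat{\mathbf D}^{-1/2}(\mathbf X_i-\bar{\mathbf X}_l)\big|^2 .
$$
(The corresponding display in [18] stops at $L-1$, which we read as a misprint.) The estimator $\widehat{\mathcal T}=\{\widehat\tau_1,\dots,\widehat\tau_{\widehat K}\}$ of [18] minimizes
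$$
\mathcal C(\mathcal T)+L(p+\xi_{n,p})
$$
over all $\mathcal T$ with $1\le L\le\bar K$. Write
$$
\lambda_n=\min_{0\le k\le K}(\tau_{k+1}^*-\tau_k^*),\qquad \delta_{n,p}=\min_{1\le k\le K}|\mathbf D^{-1/2}(\boldsymbol\mu_{k+1}-\boldsymbol\mu_k)|^2 .
$$
Two further conditions are needed.

- **(C4)** $1\le K\le\bar K$, and both $\bar K$ and $\max_{j,k}|\mu_{j,k+1}-\mu_{jk}|/\sigma_j$ are bounded.
- **(C5)** $p=O(n^2)$.

**Theorem 2.** *Assume* (C1), (C4) *and* (C5). *If $\xi_{n,p}/(r\log n)\to\infty$ and $\lambda_n\delta_{n,p}/\xi_{n,p}\to\infty$, then $\Pr(\widehat K=K)\to1$ and*
$$
\max_{k\le K}\min_{l\le\widehat K}|\tau_k^*-\widehat\tau_l|=O_p(r\log n/\delta_{n,p}).
$$
*In particular, this maximum is at most $\Delta_{n,p}$ with probability tending to one whenever $\Delta_{n,p}\delta_{n,p}/\xi_{n,p}\to\infty$.*

**Remark 2.** This gives [18, Theorem 3], without the spectral conditions on $\mathbf R$ and with $p=O(n^2)$ in place of $p=o(n^2)$. Bounded jumps are a standing assumption in [18]. We read that assumption in units of $\sigma_j$. The procedure is scale-invariant, so a bound in arbitrary units would impose nothing.

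## 4. Concluding Remarks

The proof of Theorem 1 shows that the second term in the variance formula is $O(1/n)$ times the first, so it may be dropped. The bound $p=o(n^3)$ reflects our stopping the expansion of $1/V$ at second order, and we do not claim that it is sharp. We have not revisited the power analysis, the estimation of $\mathrm{tr}(\mathbf R^2)$ or the screening step of [18].

## Appendix A. Proofs of Theorems

Throughout, $x=(x_1,\dots,x_m)^\top$ has independent centered components of unit variance, with $\|x_a\|_l\le\zeta\sqrt l$ for all $l\ge1$. Constants may depend on $\zeta$, on the moment order $q\ge2$ and on the degree of a polynomial. Three standard inequalities are used.

- Martingale differences $Y_a$ satisfy $\|\sum_aY_a\|_q^2\le C\sum_a\|Y_a\|_q^2$. This is Burkholder's inequality [7, Theorem 2.10] combined with Minkowski's.
- For a unit vector $v$, $\|v^\top x\|_l\le C\sqrt l$ for all $l\ge1$, and $\Pr(|v^\top x|>t)\le2e^{-ct^2}$ [15, Propositions 2.5.2 and 2.6.1].
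- For Theorem 2 only, we use the Hanson–Wright inequality [12] in the form $\Pr(|x^\top Mx-\mathrm{tr}M|>t|M|)\le2e^{-ct}$ for $t\ge1$.

Let $\nabla^kF$ denote the array of all $k$th-order partial derivatives of $F$.

**Lemma A.1.** *Every polynomial $F$ of degree at most $d$ satisfies*
$$
\|F(x)-EF(x)\|_q^2\le C\sum_{k=1}^d|E\nabla^kF(x)|^2 .
$$

*Proof.* Let $\psi_{a,0}=1$, and let $\psi_{a,k}$ be the antiderivative of $\psi_{a,k-1}$ with $E\psi_{a,k}(x_a)=0$. For $k\le d$ these polynomials have bounded coefficients. The products $\psi_\alpha(x)=\prod_a\psi_{a,\alpha_a}(x_a)$ form a basis of the polynomials, and $E\partial^{\alpha'}\psi_\alpha(x)=I(\alpha=\alpha')$. Hence $F=\sum_\alpha c_\alpha\psi_\alpha$ with $c_\alpha=E\partial^\alpha F(x)$, and in particular $c_0=EF(x)$.

It therefore suffices to prove $\|\sum c_\alpha\psi_\alpha(x)\|_q^2\le C\sum c_\alpha^2$ for every combination of degree at most $d$. We use induction on $d$, the case $d=0$ being trivial. Sort the terms by their last variable:
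$$
\sum_\alpha c_\alpha\psi_\alpha(x)=c_0+\sum_aY_a,\qquad Y_a=\sum_{k=1}^d\psi_{a,k}(x_a)F_{a,k}(x_1,\dots,x_{a-1}).
$$
Each $F_{a,k}$ is a combination of degree less than $d$, and each $c_\alpha$ with $\alpha\ne0$ occurs in exactly one of them. The $Y_a$ are martingale differences, and $\|Y_a\|_q^2\le C\sum_k\|F_{a,k}\|_q^2$ by independence. Burkholder's inequality and the induction hypothesis finish the proof. □

For a symmetric matrix $M$ it follows that
$$
\|x^\top Mx-\mathrm{tr}M\|_q\le C|M|,\qquad \|Mx\|_q\le C|M|. \tag{A.1}
$$
The second bound uses $\|Mx\|_q^2\le\sum_a\|(Mx)_a\|_q^2$.

**Lemma A.2.** *If $M$ is symmetric with zero diagonal, $2|M|^2=1$ and $\|M\|_{\rm op}\to0$, then $W=x^\top Mx\xrightarrow{\mathcal L}N(0,1)$.*

*Proof.* Put $y=Mx$ and $W_a=W-2x_ay_a$. Then $W=\sum_ax_ay_a$, and $(y_a,W_a)$ is independent of $x_a$. Two Taylor expansions give
$$
E(x_ay_ae^{\mathrm itW})=2\mathrm it\,E(y_a^2e^{\mathrm itW_a})+O(t^2E|y_a|^3)=2\mathrm it\,E(y_a^2e^{\mathrm itW})+O(t^2E|y_a|^3).
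$$
If $M_a$ is the $a$th row of $M$, then $\sum_aE|y_a|^3\le C\sum_a|M_a|^3\le C\|M\|_{\rm op}$. By (A.1), $\|2|y|^2-1\|_2\le C|M^2|\le C\|M\|_{\rm op}$. Summing over $a$, we find that $\varphi(t)=Ee^{\mathrm itW}$ satisfies $\varphi'(t)=-t\varphi(t)+o(1)$ uniformly on bounded intervals. Hence $e^{t^2/2}\varphi(t)\to1$. □

**Proof of Proposition 1.** Fix a series $z=z_j$. Its entries $z_1,\dots,z_n$ are i.i.d., centered, of unit variance and uniformly sub-Gaussian. Let $\gamma=Ez_1^3$ and $\kappa=Ez_1^4-3$. All bounds below are uniform in $j$ and $u$.

Write $V(z)=z^\top Bz$. The matrix $B$ is tridiagonal, with off-diagonal entries $-1/\{2(n-1)\}$ and diagonal $b=(\tfrac12,1,\dots,1,\tfrac12)^\top/(n-1)$. Since the entries of $u$ sum to zero,
$$
\mathrm{tr}B=1,\qquad 2|B|^2=3/n+O(n^{-2}),\qquad \|B\|_{\rm op}=O(n^{-1}),\qquad u^\top b=O(n^{-1}).
$$
Put $g=u^\top z$ and $U=1-V(z)$. Both $g$ and $\nabla g=u$ are $O(1)$ in every $L^q$. By (A.1), the arrays $U$, $\nabla U=-2Bz$ and $\nabla^2U=-2B$ are $O(n^{-1/2})$ in every $L^q$. Leibniz's rule and Hölder's inequality therefore give, for fixed $k,l\ge0$,
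$$
\|\nabla^k(g^2U^l)\|_q=O(n^{-l/2}). \tag{A.2}
$$

*Step 1: removing the denominator.* Cauchy–Schwarz, used twice, gives $g^2\le\sum_i(z_i-z_1)^2\le2n^3V(z)$. So $Y=g^2/V(z)$ satisfies $0\le Y\le2n^3$ and $Y=g^2+YU$, even when $V(z)=0$. Iterating, $Y=g^2\sum_{l=0}^8U^l+YU^9$. By (A.2) and $\|U^9\|_q=O(n^{-9/2})$,
$$
\|Y-g^2-f(z)\|_q=O(n^{-3/2}),\qquad f(z)=g^2(U+U^2).
$$
Thus we may replace $G(u)$ by the polynomial $F=\sum_jf(z_j)$, at a cost of $O(pn^{-3/2})$ in $L^q$.

*Step 2: the mean.* For symmetric $M$ and $M'$, direct expansion gives
$$
E\{(z^\top Mz)\,z_i\}=\gamma M_{ii},\qquad \mathrm{cov}(z^\top Mz,z^\top M'z)=2\,\mathrm{tr}(MM')+\kappa\sum_iM_{ii}M'_{ii}. \tag{A.3}
$$
Consequently
$$
E(g^2U)=-2u^\top Bu-\kappa\sum_ib_iu_i^2=-\frac\kappa n+O\Big(\frac{\omega(u)}n+\frac1{n^2}\Big),
$$
$$
EU^2=2|B|^2+\kappa|b|^2=\frac{3+\kappa}n+O(n^{-2}).
$$
The kurtosis cancels in the sum, so (2) follows once we show that $E\{(g^2-1)U^2\}=O(n^{-2})$.

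This expectation equals $u^\top Nu$, where $N_{lm}=E[\{z_lz_m-I(l=m)\}U^2]$. Expand $U^2$ using $U=(n-1)^{-1}\sum_{i<n}y_i$, with the centered variables $y_i=1-(z_{i+1}-z_i)^2/2$.

- If $|l-m|\le2$, a term vanishes whenever one of its three centered factors shares no variable with the other two. Only boundedly many terms remain, so $N_{lm}=O(n^{-2})$.
- If $|l-m|\ge3$, a term vanishes unless one $y$-factor contains $z_l$ and the other contains $z_m$. These two factors have no variable in common, so $N_{lm}=2E(z_lU)E(z_mU)=2\gamma^2b_lb_m$.

Hence $N-2\gamma^2bb^\top$ has five nonzero diagonals at most, with entries $O(n^{-2})$. It follows that $u^\top Nu=2\gamma^2(u^\top b)^2+O(n^{-2})=O(n^{-2})$, which proves (2).

*Step 3: the fluctuation.* Let $J_{jk}=E\nabla^kf(z_j)$ for $1\le k\le6$. By (A.2), $|J_{jk}|=O(n^{-1/2})$. The gradient is smaller still. Indeed, (A.3) gives
$$
E\nabla(g^2U)=-2\gamma(u^\top b)\,u-2\gamma B(u_1^2,\dots,u_n^2)^\top,
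$$
which has norm $O(n^{-1})$. Together with (A.2) for $l=2$, this shows that $|J_{j1}|=O(n^{-1})$.

Now regard $F$ as a polynomial in the $np$ independent variables $\varepsilon_{si}$. By the chain rule,
$$
\frac{\partial^kF}{\partial\varepsilon_{s_1i_1}\cdots\partial\varepsilon_{s_ki_k}}=\sum_j\Gamma_{js_1}\cdots\Gamma_{js_k}\,(\partial_{i_1}\cdots\partial_{i_k}f)(z_j).
$$
Take expectations, square, and sum over all indices. Since $\boldsymbol\Gamma\boldsymbol\Gamma^\top=\mathbf R$,
$$
|E\nabla^kF|^2=\sum_{j,j'}(R_{jj'})^k\,\langle J_{jk},J_{j'k}\rangle .
$$
(This is the analogue of the familiar covariance formula for Hermite expansions; see [4].) For $k\ge2$ we have $\sum|R_{jj'}|^k\le r^2$, and for $k=1$ we have $\sum|R_{jj'}|\le pr$. Lemma A.1 yields
$$
\|F-EF\|_q^2\le C\Big(\frac{r^2}n+\frac{pr}{n^2}\Big)\le C(rn^{-1/2}+pn^{-3/2})^2,
$$
which proves (3). □

**Proof of Theorem 1.** Let $u_\tau$ be the contrast with entries $[(n-\tau)/(n\tau)]^{1/2}$ for $i\le\tau$ and $-[\tau/\{n(n-\tau)\}]^{1/2}$ for $i>\tau$. Under $H_0$, $L_{j\tau}=(u_\tau^\top z_j)^2/V(z_j)$. Stack the errors into $x=(\boldsymbol\varepsilon_1^\top,\dots,\boldsymbol\varepsilon_n^\top)^\top$ and put $A=\sum_\tau u_\tau u_\tau^\top$. Then
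$$
S_{n,p}=x^\top(A\otimes\widetilde{\mathbf R})x+\sum_{\tau=1}^{n-1}G(u_\tau).
$$
Since $\omega(u_\tau)\le2/\tau+2/(n-\tau)$, Proposition 1 and the triangle inequality give
$$
\Big\|\sum_\tau G(u_\tau)-3p\Big\|_2=O(rn^{1/2}+pn^{-1/2})=o(nr).
$$
The last step uses $p\le r\sqrt p$ and (C3).

We need three facts about $A$. First, $\|A\|_{\rm op}\le\mathrm{tr}A=n-1$. Second, $A_{ii}\le2\sum_{\tau<n}1/\tau$, so that $\sum_iA_{ii}^2=O(n\log n)$. Third, $(u_s^\top u_t)^2=s(n-t)/\{t(n-s)\}\le1$ for $s\le t$, so Riemann sums give
$$
\frac{|A|^2}{n^2}\to2\int_0^1\frac{1-t}t\int_0^t\frac s{1-s}\,ds\,dt=2\sum_{k\ge2}\frac1{k^2(k+1)}=\frac{\pi^2-9}3 .
$$

Write $A\otimes\widetilde{\mathbf R}=M+M_0$, where $M_0$ is the diagonal part. Then $\mathrm{tr}M_0=(n-1)p$ and $|M_0|^2=O(r^2n\log n)$. Applying (A.1) to $M_0$, we obtain
$$
\|S_{n,p}-(n+2)p-x^\top Mx\|_2=o(nr). \tag{A.4}
$$

(i) The form $x^\top Mx$ has mean zero and variance
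$$
2|M|^2=2|A|^2r^2-2|M_0|^2\sim\frac{2\pi^2-18}3\,n^2r^2 .
$$
By (A.4), $\mathrm{var}(S_{n,p})$ has the same asymptotics, and $E(S_{n,p})=(n+2)p+o(nr)$. The second term in the stated variance is negligible, because $E(\boldsymbol\varepsilon^\top\widetilde{\mathbf R}\boldsymbol\varepsilon)^2-p^2=\mathrm{var}(\boldsymbol\varepsilon^\top\widetilde{\mathbf R}\boldsymbol\varepsilon)\le Cr^2$ by (A.1).

(ii) By (C2), $\|M\|_{\rm op}\le2\|A\otimes\widetilde{\mathbf R}\|_{\rm op}\le2n\{\mathrm{tr}(\mathbf R^4)\}^{1/4}=o(|M|)$. Apply Lemma A.2 to $M/(\sqrt2\,|M|)$ and use (A.4).

(iii) Each $u_\tau^\top z_j$ is a linear form in $x$ with a unit coefficient vector, and $E\{V(z_j)-1\}^6=O(n^{-3})$ by (A.1). Hence
$$
\begin{aligned}
\Pr(T_{n,p}\ne S_{n,p})&\le\sum_j\Pr\{V(z_j)<1/2\}+\sum_{j,\tau}\Pr\{(u_\tau^\top z_j)^2>h_{n,p}/2\}\\
&\le Cpn^{-3}+2np\,e^{-ch_{n,p}}\to0 .
\end{aligned}
$$
The claim now follows from (ii). □

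The second theorem is proved by comparing the criterion at $\widehat{\mathcal T}$ with its value at the true set, as is usual for penalized least squares [10, 19]. Proposition 1 supplies the control of the random weights.

**Proof of Theorem 2.** Constants may now also depend on the bounds in (C4) and (C5). By (C5), $p/n=O(r)$ and $\log p=O(\log n)$. Let $\theta_j\in\mathbb R^n$ be the mean of the $j$th series divided by $\sigma_j$, and put $w_j=\sigma_j^2/\widehat\sigma_j^2=1/V(\theta_j+z_j)$.

*Step 1: the weights.* By (C4), $|B\theta_j|$ and $\theta_j^\top B\theta_j$ are $O(n^{-1})$. Therefore $\|V(\theta_j+z_j)-V(z_j)\|_6=O(n^{-1})$. Also $\|V(z_j)-1\|_6=O(n^{-1/2})$. By Markov's inequality, with probability tending to one all the $V(z_j)$ and $w_j$ lie in $[1/2,2]$, and we work on this event. The same moment bounds give
$$
\sum_j|w_j-1/V(z_j)|+\sum_j(w_j-1)^2=O_p(p/n)=O_p(r). \tag{A.5}
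$$

*Step 2: the cost.* Let $\Pi_{\mathcal T}$ be the orthogonal projection onto the vectors that are constant on each segment of $\mathcal T$. Splitting off the segments from left to right gives $\Pi_{\mathcal T}=\Pi_\emptyset+\sum_{l=1}^Lv_lv_l^\top$. Here $v_l$ is the contrast that is constant on $[\tau_{l-1},\tau_l)$, constant on $[\tau_l,n]$ and zero elsewhere. At most $n^2$ contrasts arise in this way.

Put $\tilde\theta_j=\theta_j-\Pi_{\mathcal T}\theta_j$ and $\beta(\mathcal T)=\sum_j|\tilde\theta_j|^2$. Then
$$
\mathcal C(\mathcal T)=\mathcal C_0+\sum_jw_j|\tilde\theta_j|^2+2\sum_jw_j\tilde\theta_j^\top z_j-\sum_{l=1}^L\sum_jw_j(v_l^\top z_j)^2, \tag{A.6}
$$
where $\mathcal C_0=\sum_jw_j|z_j-\Pi_\emptyset z_j|^2$ does not depend on $\mathcal T$.

*Step 3: the noise terms.* For each of these contrasts $v$,
$$
\sum_jw_j(v^\top z_j)^2-p=\Big\{\sum_j(v^\top z_j)^2-p\Big\}+G(v)+\sum_j\{w_j-1/V(z_j)\}(v^\top z_j)^2 .
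$$
Each term on the right is $O_p(r\log n)$, uniformly in $v$.

- For the first, apply the Hanson–Wright inequality to the vector $\sum_iv_i\boldsymbol\varepsilon_i$ and the matrix $\widetilde{\mathbf R}$, and take a union bound.
- For the second, Proposition 1 gives $|EG(v)|\le Cr$ and $E\max_v|G(v)-EG(v)|^4\le Cn^2(rn^{-1/2})^4=Cr^4$.
- For the third, use (A.5) and $\max_{j,v}(v^\top z_j)^2=O_p(\log n)$.

Next, $\sum_j\tilde\theta_j^\top z_j$ is a linear form in the errors, with variance at most $\|\mathbf R\|_{\rm op}\beta(\mathcal T)\le r\beta(\mathcal T)$. There are at most $n^{\bar K}$ candidate sets. The sub-Gaussian tail bound therefore gives, uniformly in $\mathcal T$ and $j$,
$$
\Big|\sum_j\tilde\theta_j^\top z_j\Big|\le\sqrt{r\beta(\mathcal T)}\;O_p(\sqrt{\log n}),\qquad |\tilde\theta_j^\top z_j|\le|\tilde\theta_j|\,O_p(\sqrt{\log n}).
$$
Write $w_j=1+(w_j-1)$ and use Cauchy–Schwarz with (A.5). Uniformly in $\mathcal T$,
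$$
2\Big|\sum_jw_j\tilde\theta_j^\top z_j\Big|\le\sqrt{\beta(\mathcal T)}\;O_p(\sqrt{r\log n})\le\beta(\mathcal T)/4+O_p(r\log n).
$$

*Step 4: the comparison.* By (A.6), Step 3 and $w_j\ge1/2$,
$$
\mathcal C(\mathcal T)+Lp-\mathcal C_0\ge\beta(\mathcal T)/4-O_p(r\log n)
$$
uniformly in $\mathcal T$. At the true set every $\tilde\theta_j$ vanishes, so the left side is $O_p(r\log n)$. Since $\widehat{\mathcal T}$ minimizes the criterion,
$$
\beta(\widehat{\mathcal T})/4+(\widehat K-K)\xi_{n,p}\le O_p(r\log n)=o_p(\xi_{n,p}). \tag{A.7}
$$
Hence, with probability tending to one, $\widehat K\le K$ and $\beta(\widehat{\mathcal T})\le4K\xi_{n,p}$.

Let $d_k=\min_l|\tau_k^*-\widehat\tau_l|$ and $m_k=\min(d_k,\lambda_n)$. The $2m_k$ indices in $[\tau_k^*-m_k,\tau_k^*+m_k)$ lie in one estimated segment. Half of them have mean $\boldsymbol\mu_k$ and half have mean $\boldsymbol\mu_{k+1}$. Thus $\beta(\widehat{\mathcal T})\ge m_k\delta_{n,p}/2$, and so $m_k\le8K\xi_{n,p}/\delta_{n,p}=o(\lambda_n)$.

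It follows that $d_k=m_k<\lambda_n/2$ for every $k$. Distinct change-points then have distinct nearest estimates, which forces $\widehat K=K$. Returning to (A.7), we get $\max_kd_k\le2\beta(\widehat{\mathcal T})/\delta_{n,p}=O_p(r\log n/\delta_{n,p})$. □

## References

[1] R. Adamczak and P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, *Probab. Theory Related Fields* **162** (2015) 531–586.

[2] F. Avram and M. S. Taqqu, Noncentral limit theorems and Appell polynomials, *Ann. Probab.* **15** (1987) 767–775.

[3] J. Bai, Common breaks in means and variances for panel data, *J. Econometrics* **157** (2010) 78–92.

[4] P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, *J. Multivariate Anal.* **13** (1983) 425–441.

[5] P. de Jong, A central limit theorem for generalized quadratic forms, *Probab. Theory Related Fields* **75** (1987) 261–277.

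[6] J. Fan, Y. Liao and J. Yao, Power enhancement in high-dimensional cross-sectional tests, *Econometrica* **83** (2015) 1497–1541.

[7] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application* (Academic Press, 1980).

[8] L. Horváth and M. Hušková, Change-point detection in panel data, *J. Time Ser. Anal.* **33** (2012) 631–648.

[9] M. Jirak, Uniform change point tests in high dimension, *Ann. Statist.* **43** (2015) 2451–2483.

[10] M. Lavielle and E. Moulines, Least-squares estimation of an unknown number of shifts in a time series, *J. Time Ser. Anal.* **21** (2000) 33–59.

[11] J. Li, H. Zou, M. F. C. Haddad and L. Chen, One scalar suffices: Multiscale change-point detection in high dimensions, preprint (2026), arXiv:2612.34117.

[12] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* **18** (2013) 1–9.

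[13] C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 2 (1972), pp. 583–602.

[14] A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* **25** (1980) 790–809.

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[16] G. Wang and L. Feng, Computationally efficient and data-adaptive changepoint inference in high dimension, *J. Roy. Statist. Soc. Ser. B* **85** (2023) 936–958; arXiv:2205.00709.

[17] X. Wang, L. Zhou, J. Liu and L. Feng, High-dimensional change point analysis for temporally dependent data, preprint (2026), arXiv:2607.20828.

[18] Y. Wang, C. Zou, Z. Wang and G. Yin, Multiple change-points detection in high dimension, *Random Matrices: Theory Appl.* **8** (2019) 1950014.

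[19] Y. C. Yao, Estimating the number of change-points via Schwarz' criterion, *Statist. Probab. Lett.* **6** (1988) 181–189.
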